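# Distributions that invariant co-ordinate selection cannot see in any bivariate projection

Claude

*Autonomous unpublished manuscript*

**Summary.** Invariant co-ordinate selection finds nothing at a distribution for which all scatter matrices are proportional. We determine the distributions in dimension $p\ge3$ that have this property in every bivariate linear projection, assuming only that they are not concentrated on a hyperplane. There are exactly two families. In the first, the characteristic function is, after a shift, a function of a positive definite quartic form. In the second, it is an elliptical characteristic function times a phase given by a cubic form divided by a quadratic form. Both families have non-elliptical members with smooth densities in every dimension $p\ge 3$. All the non-elliptical members have infinite variance. If $p\ge4$ and the trivariate projections also have the property, the distribution is elliptical. For $p=3$ there are exceptions, which we list. The proofs rest on a geometric result: every central plane section of an origin symmetric star body has a linear symmetry of finite order at least 3 if and only if the body is the unit ball of a quartic form.

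*Keywords*: Affine equivariance; Elliptical distributions; Invariant co-ordinate selection; Multivariate scatter; Projection pursuit; Stable distributions; Star bodies

## 1. Introduction

All affine equivariant scatter matrices are proportional at an elliptical distribution. Invariant co-ordinate selection (ICS), introduced by Tyler *et al.* (2009), uses this fact to look for non-elliptical structure, by diagonalizing one scatter matrix relative to another. A particular pair of matrices may miss a particular structure, as studied for mixtures by Becquart *et al.* (2024), and one can then try another pair. Remark 1 of Tyler *et al.* (2009) points to a more serious failure. If the co-ordinates are exchangeable and sign symmetric, every pair gives equal roots. We call a distribution with equal roots for every pair *invisible*.

A projection of an invisible distribution need not be invisible. An analyst who finds nothing in the full data can therefore apply ICS to pairs of linear combinations of the variables. This raises a question that does not appear to have been asked. Can a non-elliptical distribution remain invisible in every bivariate projection, for every choice of scatter matrices?

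In this paper we show that it can, and we find all the ways in which this happens. The examples come from binary cubic and quartic forms. Their non-elliptical members have infinite variance, but they can have moments of any given order below 2. They thus belong to the heavy-tailed setting for which robust scatter matrices are designed. We also show that for $p\ge4$ the bivariate and trivariate projections together characterize ellipticity, with no moment condition.

The closest earlier result is due to Myroshnychenko *et al.* (2019), who studied star bodies whose sections have irreducible groups of *orthogonal* symmetries. Their theorem settles our question when the covariance matrix exists, and the answer is then that the distribution is elliptical. Without second moments, each projection may be symmetric with respect to its own inner product and about its own centre. These two freedoms produce the two families.

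Section 2 relates invisibility to symmetry, and Section 3 constructs the two families. Section 4 shows that there are no others, and Section 5 treats trivariate projections. Examples are given in Section 6, and related work and open questions in Section 7. Proofs are collected in Appendix A.

## 2. Scatter matrices and symmetry

### 2.1. Affine equivariance

A distribution on $\mathbb R^k$ is *non-degenerate* if it is not concentrated on a hyperplane. A *scatter functional* $V$ is defined on an affine invariant class of non-degenerate distributions, takes positive definite values and satisfies

$$V(F_{AY+b})\propto A\,V(F_Y)A'$$

for non-singular $A$. The ICS roots of a pair $(V_1,V_2)$ are the eigenvalues of $V_1^{-1}V_2$.

*Definition 1.* A non-degenerate distribution $F$ on $\mathbb R^k$, $k\ge2$, is *invisible* if $V_1(F)\propto V_2(F)$ for all scatter functionals defined at $F$.

### 2.2. Invisible distributions

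Let $G(F)$ be the group of linear parts of the affine maps that preserve $F$. It is *irreducible* if it has no invariant subspace other than $0$ and $\mathbb R^k$. The following description is elementary. Its sufficiency part is the usual symmetry argument; see for example Dümbgen *et al.* (2015).

*Theorem 1.* A non-degenerate $F$ is invisible if and only if $G(F)$ is irreducible. If $G(F)$ is reducible and $F$ gives probability 0 to every hyperplane, then two scatter functionals that are not proportional at $F$ can be chosen to be weakly continuous in a neighbourhood of $F$.

An irreducible symmetry group has a single fixed point, so all location functionals also agree at an invisible distribution. For $k=2$, invisibility means that, in suitable affine co-ordinates, $F$ is invariant under a rotation through $2\pi/n$ for some $n\ge3$.

*Remark 1.* Tyler *et al.* (2009) conjectured that every invisible distribution is an affine image of an exchangeable and sign symmetric one. This is too strong. An equal mixture of three standard normal distributions centred at the vertices of an equilateral triangle is invisible, but it has no centre of symmetry.

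The following condition is assumed from now on.

*Condition 1.* The random vector $Y\in\mathbb R^p$, $p\ge3$, has a non-degenerate distribution $F$ with characteristic function $\varphi$.

A *$k$-variate projection* is the distribution of $LY$, where $L$ is a $k\times p$ matrix of rank $k$. Its characteristic function is the restriction of $\varphi$ to the row space of $L$. The word *plane* always means a two-dimensional linear subspace.

## 3. Quartic and cubic distributions

*Definition 2.* The distribution $F$ is *quartic* if

$$\varphi(t)=\exp(\mathrm i\mu't)\,\psi\{Q(t)^{1/4}\},\tag{1}$$

where $Q$ is a positive definite form of degree 4. It is *cubic* if, for $t\ne0$,

$$\varphi(t)=\exp\{\mathrm iP(t)/t'\Gamma t\}\,\psi\{(t'\Gamma t)^{1/2}\},\tag{2}$$

where $P$ is a form of degree 3 and $\Gamma$ is positive definite. In both cases $\psi$ is real valued.

Elliptical distributions belong to both families, with $Q(t)=(t'\Gamma t)^2$ and $P(t)=(\mu't)(t'\Gamma t)$.

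Every bivariate projection of a quartic distribution is invisible, and the reason is the simultaneous diagonalization on which ICS itself is based. On a plane, $Q$ is a product of two positive definite quadratic forms. These can be written as $u^2+v^2$ and $\rho_1u^2+\rho_2v^2$. Rescaling $u$ and $v$ by $\rho_1^{-1/4}$ and $\rho_2^{-1/4}$ gives the classical canonical form

$$Q=u^4+v^4+\{(\rho_1/\rho_2)^{1/2}+(\rho_2/\rho_1)^{1/2}\}u^2v^2.\tag{3}$$

The projection is therefore an affine image of an exchangeable and sign symmetric distribution.

Every bivariate projection of a cubic distribution is also invisible. Take a complex co-ordinate $z$ on the plane with $t'\Gamma t=|z|^2$. Then

$$P=\operatorname{Re}(\gamma z^3)+|z|^2m(z),\tag{4}$$

with $\gamma\in\mathbb C$ and $m$ real linear. The term $m$ is a shift, and what remains of $\varphi$ is invariant under rotation through $2\pi/3$.

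The next theorem shows that both families are larger than the elliptical family.

*Theorem 2.*

(a) Let $0<\alpha<2$. Then $\exp\{-Q(t)^{\alpha/4}\}$ is a characteristic function for every quartic form $Q$ sufficiently close to $|t|^4$. For every cubic form $P$, the function $\exp\{-|t|+\mathrm i\varepsilon P(t)/|t|^2\}$ is a characteristic function for all sufficiently small $\varepsilon$.

(b) A quartic distribution is elliptical if and only if $Q$ is the square of a quadratic form. Otherwise $E|Y|^2=\infty$.

(c) A cubic distribution is elliptical if and only if $P(t)/t'\Gamma t$ is linear. Otherwise $E|Y|=\infty$.

The distributions in part (a) are stable, of index $\alpha$ and 1 respectively. They have smooth densities, and finite moments of all orders below the index.

## 4. Invariant co-ordinate selection in bivariate projections

Our main result is that these two constructions are the only ones.

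*Theorem 3.* Under condition 1, every bivariate projection of $F$ is invisible if and only if $F$ is quartic or cubic.

No density, moment or symmetry is assumed. With theorem 2, this gives a hierarchy for distributions whose bivariate projections are all invisible. Those with finite variance are elliptical, and those with a finite mean are quartic. In the latter case, equation (3) shows that each bivariate projection does have the form conjectured by Tyler *et al.* (2009).

The main step concerns the level sets of $\varphi$. Call $N:\mathbb R^p\to[0,\infty)$ a *gauge* if it is continuous, positive away from 0 and satisfies $N(rt)=|r|N(t)$. Gauges correspond to origin symmetric star bodies $\{N\le1\}$, which need not be convex.

*Theorem 4.* Let $N$ be a gauge on $\mathbb R^p$, $p\ge3$. The restriction of $N$ to each plane is invariant under some linear map of that plane of finite order at least 3 if and only if $N^4$ is a quartic form.

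The proof has three steps. We first show that every section has fourfold symmetry. We then choose a complex co-ordinate $z$ in which this symmetry is a quarter turn, and view the section in the variable $w=z^2$. The moments of neighbouring sections satisfy a differential identity, which forces the linear invariants of these *squared* sections to be independent of the plane. Finally, a winding number argument shows that the squared sections are ellipses. A quadratic form in $w$ is a quartic form in $z$.

## 5. Trivariate projections

Write

$$Q_c(t)=\sum_j t_j^4+2c\sum_{j<l}t_j^2t_l^2 .$$

This form is the square of a quadratic form only for $c=1$. When $p=3$ it is positive definite exactly for $c>-1/2$.

*Theorem 5.* In addition to condition 1, suppose that every bivariate projection of $F$ is invisible.

(a) If $p=3$, then $F$ is itself invisible if and only if, after an affine transformation of $Y$, its characteristic function is

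$$\psi\{Q_c(t)^{1/4}\}\qquad\text{or}\qquad\psi(|t|)\exp(\mathrm i\gamma\,t_1t_2t_3/|t|^2)$$

for some $c>-1/2$ or some real $\gamma$.

(b) If $p\ge4$, then every trivariate projection of $F$ is invisible if and only if $F$ is elliptical.

Thus, for $p\ge4$, the elliptical distributions are exactly those at which all scatter matrices are proportional in every projection. For $p=3$ this characterization fails, since by theorem 2 both families in part (a) have non-elliptical members.

## 6. Discussion and examples

Theorem 3 has a positive reading. Suppose that $F$ gives probability 0 to every hyperplane and is neither quartic nor cubic. By theorems 1 and 3, there is a weakly continuous pair of bivariate scatter functionals with distinct roots at some projection, and hence at all nearby projections. For each such projection, the ratio of the sample roots converges almost surely to a limit greater than 1. The pair depends on $F$, and a pair fixed in advance may miss other distributions.

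### 6.1. Example 1

Let $\varphi(t)=\exp\{-Q_c(t)^{\alpha/4}\}$, with $0<\alpha<2$ and $c\ne1$ close to 1. This distribution is exchangeable and sign symmetric, so ICS finds nothing in $Y$ or in any subset of its co-ordinates. It also finds nothing in any pair of linear combinations. For $p=3$, no projection is left to try. For $p\ge4$, theorem 5 guarantees a visible trivariate projection.

### 6.2. Example 2

Let $Y\in\mathbb R^3$ be stable of index 1, with spectral density on the unit sphere proportional to $1+\gamma s_1s_2s_3$, where $0<|\gamma|\le3\sqrt3$. The calculation in Appendix A.2 shows that it belongs to the second family of theorem 5(a) and is not elliptical. Every linear combination of $Y$ has a Cauchy distribution, and every bivariate projection has threefold symmetry. Yet $Y$ has no centre of symmetry.

## 7. Concluding remarks

### 7.1. Relationship to projection pursuit

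Equations (1) and (2) both have the form $\varphi=\psi(N)\exp(\mathrm i\lambda)$, with $N$ a gauge and $\lambda$ odd and homogeneous. Hence $t'Y$ is distributed as $\lambda(t)+N(t)Z$ for one symmetric random variable $Z$. Every affine invariant univariate projection index, in the sense of Huber (1985), is therefore constant. Theorem 3 thus implies that, if ICS finds nothing in any bivariate projection, neither does univariate projection pursuit with such an index. Symmetric distributions whose linear combinations are all of one type were studied by Eaton (1981).

### 7.2. Other related work

Myroshnychenko *et al.* (2019) proved that a bounded even function on a sphere in dimension at least 3 is constant almost everywhere if its restrictions to the equators are isotropic. If $Y$ has mean 0 and covariance matrix $I$, the symmetries of its orthogonal projections are orthogonal maps. Their theorem can then be applied to $\operatorname{Re}\varphi$ and $(\operatorname{Im}\varphi)^2$ on spheres. It shows that invisibility of all $k$-variate projections, for any one $k$ with $2\le k<p$, implies ellipticity. Theorem 4 is the affine counterpart of their result for plane sections, and its conclusion is different.

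Fill and Johnstone (1984) related ellipticity to the equivariance of projection pursuit measures of dispersion. Dudley (2006) and Virta (2018) studied scatter functionals that commute with singular linear maps. No such compatibility between dimensions is assumed here.

The canonical forms (3) and (4) are classical, and our contribution is the converse. The winding number step follows an idea of Auerbach *et al.* (1935) for bodies with linearly equivalent sections. Differentiating sections with respect to the cutting plane is also central to Ivanov *et al.* (2023). The regularity argument is of the kind used by Šverák (1993) for elliptic differential inclusions.

### 7.3. Summary and open questions

We have found all non-degenerate distributions in dimension at least 3 whose bivariate projections are invisible, and all those for which every projection is invisible. Two questions remain. The first is whether, without second moments, invisibility of the $k$-variate projections for a single $k$ with $3\le k<p$ forces ellipticity. The second is to describe all functions $\psi$ that are admissible for a given $Q$ or $P$.

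## Appendix A: Proofs

### A.1. Proof of theorem 1

The affine symmetries of a non-degenerate distribution form a compact group (Billingsley, 1966). Hence $|\det A|=1$ for $A\in G(F)$, and so $AV(F)A'=V(F)$ for every scatter functional. It follows that $V_2V_1^{-1}$ commutes with $G(F)$. If the group is irreducible, this matrix has only one eigenspace, and $V_1\propto V_2$.

If the group is reducible, choose co-ordinates in which it is orthogonal. Let $\Pi$ be the orthogonal projection onto a non-trivial invariant subspace. Then $V_1(F_{AY+b})=AA'$ and $V_2(F_{AY+b})=A(I+\Pi)A'$ are well defined on the affine images of $F$, and they are not proportional.

For the last assertion, let $(m,V_1)$ be the $t_2$ M-functional of location and scatter. It is affine equivariant and weakly continuous on a weakly open set that contains $F$ (Dudley *et al.*, 2009). For $H$ in this set, let $H_0$ be $H$ standardized by $m(H)$ and $V_1(H)^{-1/2}$. The symmetries of $F_0$ are orthogonal, and we choose $\Pi$ as above for $F_0$. With $d$ the bounded Lipschitz distance and $dO$ Haar measure on the orthogonal group, put

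$$V_2(H)=V_1(H)^{1/2}\Big[I+\int\{\varepsilon-d(O'H_0,F_0)\}_+\,O\Pi O'\,dO\Big]V_1(H)^{1/2}.$$

An affine transformation of $H$ changes $H_0$ by an orthogonal map, so $V_2$ is equivariant. It is also weakly continuous. At $H=F$ and for small $\varepsilon$, the weight is concentrated near $G(F_0)$. The integral is then a positive multiple of a matrix close to $\Pi$, so it is not a multiple of $I$.

### A.2. Proof of theorem 2

Let $\sigma$ be the uniform distribution on the unit sphere. For $0<\alpha<2$, the transform $w\mapsto\int|t's|^\alpha w(s)\,d\sigma(s)$ multiplies spherical harmonics of even degree $l$ by non-zero numbers of order $l^{-\alpha-p/2}$; see Koldobsky (2005). It therefore has a continuous inverse on the even $C^\infty$ functions. As $Q\to|t|^4$, the function $Q^{\alpha/4}$ tends to 1 in $C^\infty$ on the sphere. Its preimage tends to a positive constant, and so is eventually positive. Then $\exp(-Q^{\alpha/4})$ is a symmetric stable characteristic function.

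For any continuous $w\ge0$, the function

$$\exp\Big[-\int\Big\{|t's|+\frac{2\mathrm i}{\pi}(t's)\log|t's|\Big\}w(s)\,d\sigma(s)\Big]$$

is a stable characteristic function of index 1 (Samorodnitsky and Taqqu, 1994, chapter 2). Take $w=w_0+\varepsilon h$, with $w_0>0$ constant and $h$ a harmonic cubic form. The real part of the integral is $|t|$ for a suitable $w_0$. Since $h$ is orthogonal to linear functions, the Funk–Hecke formula shows that the imaginary part is $\varepsilon\kappa h(t)/|t|^2$. Here $\kappa$ is a positive multiple of

$$\int s_1^2\{(p+2)s_1^2-3\}\log|s_1|\,d\sigma .$$

This integral vanishes if the logarithm is replaced by a constant. Subtracting $\tfrac12\log\{3/(p+2)\}$ from the logarithm makes the integrand non-negative, so $\kappa>0$. Every cubic form is a harmonic cubic plus $|t|^2$ times a linear form, and the latter term is a shift. This proves part (a).

We next attach a gauge to any $F$ satisfying condition 1. For independent copies $Y_1,Y_2$, we have $1-|\varphi(t)|^2=E\{1-\cos t'(Y_1-Y_2)\}$. This is at least a positive multiple of $|t|^2$ near 0. Choose $r_0>0$ and $c_0<1$ with $|\varphi|<c_0$ on $\{|t|=r_0\}$, and define

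$$\frac1{N(t)}=\int_0^\infty\Big\{\min_{0\le s\le r}|\varphi(st)|-c_0\Big\}_+dr,\qquad t\neq0.\tag{5}$$

Then $N$ is a gauge. On any subspace, it is invariant under every linear map that preserves the restriction of $|\varphi|$. If $|\varphi|$ is a function of a gauge $M$, then $N\propto M$.

It follows that an elliptical quartic distribution has $Q\propto(t'\Gamma t)^2$ for some $\Gamma$. The converse is clear. If a quartic distribution has covariance matrix $\Sigma$, then $\{1-|\varphi(rt)|^2\}/r^2\to t'\Sigma t$ as $r\to0$. By equation (1) this limit is proportional to $Q(t)^{1/2}$, which proves part (b).

For a cubic distribution, the argument of $\varphi$ near 0 is $P(t)/t'\Gamma t$. It is linear if $F$ is centrally symmetric. If the mean exists, differentiation along rays shows that it equals $t'E(Y)$. If it is linear, $F$ is elliptical. This proves part (c).

### A.3. Three lemmas on plane sections

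Identify $\mathbb R^2$ with $\mathbb C$ by $z=x_1+\mathrm ix_2$. For a real continuous function $h$ with compact support, let

$$h_{a,b}=\int z^a\bar z^b\,h(x)\,dx .$$

This moment has *degree* $a+b$ and *weight* $a-b$. If $h$ is invariant under rotation through $2\pi/n$, then $h_{a,b}=0$ unless $n$ divides the weight.

Let $f\ge0$ be another such function, not identically 0. There is a unique positive definite symmetric matrix $g$, with $\det g=1$, such that $(f\circ g)_{2,0}=0$. It is proportional to the square root of the second moment matrix of $f$. Write $f^\circ=f\circ g$ and $h^\circ=h\circ g$. Every linear symmetry of $f^\circ$ is orthogonal. A linear change of co-ordinates changes $f^\circ$ and $h^\circ$ by a common similarity. Hence

$$J_{a,b}(f,h)=|h^\circ_{a,b}|^2\big/(f^\circ_{1,1})^{(a+b+2)/2}$$

does not depend on the linear co-ordinates.

If $f$ is even, define its *squared version* by $\tilde f(w)=f^\circ(\sqrt w)$. A change of variables gives

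$$\tilde f_{j,l}=2f^\circ_{2j+1,2l+1}.\tag{6}$$

Put $K_{j,l}(f)=J_{j,l}(\tilde f,\tilde f)$. This also does not depend on the co-ordinates.

For the rest of this subsection, $f$ and $h$ are real continuous functions on $\mathbb R^3$ with compact support, and $f$ is even and non-negative with $f(0)>0$. Applied to their restrictions, $J_{a,b}$ and $K_{j,l}$ are continuous functions on the connected space of planes.

*Lemma 1.* If $a\ne b$, then $J_{a,b}$ vanishes on some plane. If $j\ne l$, then $K_{j,l}$ vanishes on some plane.

*Proof.* For $R\in SO(3)$, parameterize a plane by $x\mapsto R(x,0)$. Then $h^\circ_{a,b}$ is a continuous complex function on $SO(3)$. Rotating the parameterization through $\theta$ multiplies it by $\exp\{-\mathrm i(a-b)\theta\}$. If it had no zero, it would map a loop to a loop with non-zero winding number about 0. This is impossible, since $SO(3)$ has a finite fundamental group. The same argument applies to $(\tilde f)^\circ_{j,l}$, for which the factor is $\exp\{-2\mathrm i(j-l)\theta\}$. ∎

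*Lemma 2.* Let $T$ be a continuous map from an open subset of $\mathbb R^2$ into a smooth submanifold $\mathcal M$ of a Euclidean space. Suppose that $\mathcal AT=A_1\partial_1T+A_2\partial_2T=0$ in the sense of distributions, where $A_1,A_2$ are constant real matrices. Suppose also that, at each $T(y)$, no non-zero tangent vector $v$ satisfies $(\xi_1A_1+\xi_2A_2)v=0$ for a real $\xi\neq0$. Then $T\in H^1_{\rm loc}$, and its derivatives are tangent to $\mathcal M$ almost everywhere.

*Proof.* Fix $y_0$ and let $\Pi$ be the projection onto the normal space at $T(y_0)$. By compactness, $|v|$ is bounded by a constant times $|\Pi v|+|(\xi_1A_1+\xi_2A_2)v|$, uniformly over $|\xi|=1$. Plancherel's theorem then gives, for $v\in L^2$,

$$\|v\|_{L^2}\le C\big(\|\Pi v\|_{L^2}+\|\mathcal Av\|_{H^{-1}}+\|v\|_{H^{-1}}\big).$$

Chords of $\mathcal M$ near $T(y_0)$ are nearly tangent. So, for $y$ and $y^*$ near $y_0$,

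$$|\Pi\{T(y)-T(y^*)\}|\le|T(y)-T(y^*)|/(2C).$$

Take $v=\chi DT$, where $D$ is a difference quotient with small step and $\chi$ is a smooth cut-off supported near $y_0$. The first term on the right is then at most $\|v\|_{L^2}/2$. Both $v$ and $\mathcal Av=(A_1\partial_1\chi+A_2\partial_2\chi)DT$ are bounded in $H^{-1}$ uniformly in the step, since $T$ is locally bounded. Thus $\chi DT$ is bounded in $L^2$, and $T\in H^1$ near $y_0$. Tangency follows by applying the chain rule to local equations for $\mathcal M$. ∎

*Lemma 3.*

(a) Let $a>b\ge1$. Suppose that, on every plane where $h^\circ_{a,b}\neq0$,

$$f^\circ_{4,0}=f^\circ_{3,1}=h^\circ_{a+1,b-1}=h^\circ_{a-1,b+1}=0.$$

Then $h^\circ_{a,b}=0$ on every plane.

(b) Suppose that $f^\circ$ is invariant under a quarter turn on every plane. Then $K_{j,l}=0$ on every plane, for all $j\ne l$.

*Proof.* In case (a) we show that $J_{a,b}$ is locally constant on the open set where it is non-zero. By continuity and connectedness it is then constant, and lemma 1 makes it 0. In case (b), $\tilde f$ is even, so $K_{j,l}=0$ for odd $j+l$, and $K_{2,0}=K_{0,2}=0$ by standardization. For even $j+l\ge4$ we show that $K_{j,l}$ is locally constant, and again apply lemma 1.

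*Step 1: the differential identity.* In suitable linear co-ordinates, the planes near a given one are $\{(x,y'x):x\in\mathbb R^2\}$, with $y\in\mathbb R^2$. Let $T(y)$ be the following vector of moments of the restrictions to this plane.

- In case (a), it consists of three blocks: the moments of $f$ of degrees 2 and 4, and those of $h$ of degree $a+b$.
- In case (b), it consists of the moments of $f$ of degrees 2, 6 and $2(j+l)+2$.

Put $\partial=(\partial_{y_1}-\mathrm i\partial_{y_2})/2$. Then $\partial(y'x)=\bar z/2$ and $\bar\partial(y'x)=z/2$. Within each block, therefore,

$$\partial T_{r,s}=\bar\partial T_{r-1,s+1},\qquad r\ge1.\tag{7}$$

For smooth $f$ and $h$ this follows by differentiating under the integral. In general it holds in the sense of distributions, by uniform approximation.

*Step 2: the constraint manifold.* Let $S(y)$ be the corresponding vector of standardized moments. Certain index pairs will be called *null*. In case (a) these are $(2,0)$, $(4,0)$, $(3,1)$, $(a+1,b-1)$, $(a-1,b+1)$ and their reversals. In case (b) they are the pairs with both entries even, whose weights are congruent to 2 modulo 4. By hypothesis, $S$ vanishes at the null pairs on the open set under consideration.

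Let $\mathcal M$ be the set of moment vectors with positive definite second-degree block whose standardizations vanish at the null pairs. It is a smooth manifold, parameterized by $(g,S)$. The manifold, the system (7) and the functions $J$ and $K$ are preserved by unimodular changes of $x$, with the dual changes of $y$. In any calculation at a single point we may thus assume that $g=I$, so that $T=S$ there.

To first order, a nearby $g$ acts by $z\mapsto z+\beta\bar z$. The tangent vectors to $\mathcal M$ are consequently

$$v_{r,s}=r\beta\,T_{r-1,s+1}+s\bar\beta\,T_{r+1,s-1}+u_{r,s},\tag{8}$$

where $\beta\in\mathbb C$, and the variation $u$ of $S$ vanishes at the null pairs.

*Step 3: regularity.* Suppose that a tangent vector $v$ is annihilated by the symbol of (7) at a real $\xi\neq0$. After a rotation we may take $\xi=(1,0)$. The condition is then $v_{r,s}=v_{r-1,s+1}$. So $v$ is constant on each block, and the constant is real because $v_{s,r}=\bar v_{r,s}$.

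In case (a), equation (8) gives $v_{4,0}=0$ and $v_{3,1}=3\beta T_{2,2}$. Since $T_{2,2}>0$, we have $\beta=0$.

In case (b), $v_{2,0}=2\beta T_{1,1}$ shows that $\beta$ is real. Then $v_{6,0}=6\beta T_{5,1}$ and $v_{4,2}=4\beta T_{3,3}+2\beta T_{5,1}$. Their equality gives $\beta(T_{5,1}-T_{3,3})=0$. Since $|T_{5,1}|<T_{3,3}$, again $\beta=0$.

In both cases $v=u$. Each block contains a null pair, so $v=0$. Lemma 2 now gives $T\in H^1_{\rm loc}$. By the chain rule, it suffices to show that $J_{a,b}$ or $K_{j,l}$ has zero gradient almost everywhere.

*Step 4: the derivatives of $S$.* At almost every point, the derivatives of $T$ satisfy both (7) and (8). Write $B=\bar\partial\bar\beta$ and $C=\bar\partial\beta$ for the corresponding coefficients. Suppose that $r\ge1$, that $(r-1,s+1)$ is null, and that either $(r+1,s-1)$ is null or $s=0$. Substituting (8) into (7) gives

$$\partial S_{r,s}=(r-1)\,C\,S_{r-2,s+2}+(s+1)\,B\,S_{r,s}.\tag{9}$$

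In case (a), take $(r,s)=(4,0)$. This gives $3CS_{2,2}=0$, so $C=0$. The pairs $(1,1)$, $(a,b)$ and $(b,a)$ then give

$$\partial S_{1,1}=2BS_{1,1},\qquad \partial|S_{a,b}|^2=(a+b+2)B\,|S_{a,b}|^2 .$$

Hence $\partial J_{a,b}=0$. As $J_{a,b}$ is real, its gradient vanishes.

In case (b), equation (9) applies to every pair with odd entries. By equation (6), for all the moments of $\tilde f$ that are involved,

$$\partial\tilde f_{r,s}=2rC\,\tilde f_{r-1,s+1}+2(s+1)B\,\tilde f_{r,s}.$$

The formula for $\bar\partial$ follows by conjugation. The derivative in a direction $\eta\in\mathbb C$ is $\eta\partial+\bar\eta\bar\partial$. With $\bar\kappa=2B\eta$ and $\gamma=2C\eta$, it equals

$$\{(r+1)\kappa+(s+1)\bar\kappa\}\tilde f_{r,s}+r\gamma\tilde f_{r-1,s+1}+s\bar\gamma\tilde f_{r+1,s-1}.$$

This is exactly the derivative at $\varepsilon=0$ of the moments of $\tilde f\circ L_\varepsilon^{-1}$, where

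$$L_\varepsilon w=w+\varepsilon(\kappa w+\gamma\bar w)$$

is a real linear map with Jacobian $1+\varepsilon(\kappa+\bar\kappa)+O(\varepsilon^2)$. Now $K_{j,l}$ is a smooth function of these moments, and it is invariant under linear maps of the $w$-plane. Its derivative is therefore 0. ∎

### A.4. Proof of theorem 4

Sufficiency follows from equation (3). For necessity we use the following fact several times. A function on $\mathbb R^p$ that is a form of degree $d$ on every plane is itself a form of degree $d$. Indeed, it is a polynomial of degree at most $d$ on every affine line, so interpolation in each co-ordinate shows that it is a polynomial, and it is homogeneous. Since every plane lies in a three-dimensional subspace, we may assume that $p=3$.

Take $f=(1-N)_+$. On each plane, $f^\circ$ is even and has an orthogonal symmetry of finite order at least 3. It is therefore invariant under rotation through $2\pi/n$ for some even $n\ge4$, which may depend on the plane. In particular, its moments of odd weight and of weight $\pm2$ vanish.

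Let $a>b\ge1$, with $d=a-b\ge6$ congruent to 2 modulo 4. On a plane where $f^\circ_{a,b}\ne0$, the integer $n$ divides $d$, so $n\ge6$. None of $2$, $4$, $d-2$ and $d+2$ is then a multiple of $n$. Lemma 3(a), with $h=f$, shows that $f^\circ_{a,b}=0$ on every plane.

Thus all moments of $|z|^2f^\circ$ whose weights are not multiples of 4 vanish. A continuous function with compact support is determined by its moments, so $f^\circ$ is invariant under a quarter turn on every plane.

By lemma 3(b), all moments of $(\tilde f)^\circ$ of non-zero weight vanish, so this function is rotation invariant. Hence the set $\{\tilde f>0\}$ is an ellipse centred at 0. In the standardized co-ordinate, $N(\sqrt w)^4$ is homogeneous of degree 2 and equals 1 on the boundary of this ellipse. It is therefore a quadratic form in the real and imaginary parts of $w=z^2$. So $N^4$ is a quartic form on each plane, and hence on the whole space.

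### A.5. Proof of theorem 3

Sufficiency was shown in Section 3. Suppose that all bivariate projections are invisible. By theorem 1, each plane $E$ has a linear function $m_E$ and a linear map $R_E$ such that

$$\varphi\exp(-\mathrm im_E)\ \text{ is invariant under }R_E\text{ on }E.\tag{10}$$

Here $R_E$ is conjugate to a rotation through $2\pi/n$, with $n=n(E)\ge3$, and $m_E$ corresponds to the centre of that rotation. The gauge $N$ of equation (5) is invariant under every $R_E$. By theorem 4, $Q=N^4$ is a positive definite quartic form.

*Step 1: invariant functions are constant.* Let $\omega$ be a continuous even function on $\mathbb R^p\setminus\{0\}$, homogeneous of degree 0 and invariant under $R_E$ on every plane $E$. For small $\varepsilon>0$, theorem 4 applies to the gauge $N(1+\varepsilon\omega)^{1/4}$. Hence $Q\omega$ is a quartic form. The same holds for $Q\omega^j$, for every $j\ge1$. These functions lie in a finite dimensional space, so $\omega$ satisfies a non-trivial polynomial equation. Being continuous on a connected set, it is constant.

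*Step 2: separating the phase.* Choose $s_0>0$ such that $\varphi$ has no zero on $\{N\le s_0\}$. Let $\theta$ be the continuous argument of $\varphi$ on this set with $\theta(0)=0$, and put

$$\lambda(t)=N(t)\,\theta\{s_0t/N(t)\}/s_0,\qquad\lambda(0)=0 .$$

Then $\lambda$ is continuous, odd and homogeneous of degree 1. By (10) and the uniqueness of continuous arguments, $\theta-m_E$ is $R_E$-invariant on $E\cap\{N\le s_0\}$. So $\lambda-m_E$ is $R_E$-invariant on $E$, and hence so is $\varphi_0=\varphi\exp(-\mathrm i\lambda)$.

For fixed $s>0$, apply step 1 to $\operatorname{Re}\varphi_0\{st/N(t)\}$ and to $[\operatorname{Im}\varphi_0\{st/N(t)\}]^2$. Both are constant. The imaginary part is odd, so it has a zero and therefore vanishes identically. Thus

$$\varphi=\psi(N)\exp(\mathrm i\lambda),\qquad\psi\text{ real}.$$

*Step 3: the case where $Q$ is not a square.* A positive definite binary quartic is a square exactly when its discriminant is 0. If this happened on every plane, $N^2$ would be a quadratic form. The discriminant is a polynomial in a basis of the plane, so it is non-zero on a dense set of planes.

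A binary quartic invariant under a rotation of order $n=3$ or $n\ge5$ is a multiple of $|z|^4$. On the dense set of planes we therefore have $n(E)=4$, and $R_E^2=-I$. There $\lambda-m_E$ is both even and odd, so it vanishes. By continuity $\lambda$ is additive, and hence linear. Thus $F$ is quartic.

*Step 4: the case where $Q$ is a square.* After a linear transformation, $N(t)=|t|$ and each $R_E$ is a Euclidean rotation. In any three-dimensional subspace take $f=(1-|t|)_+$ and $h=f\lambda$. On each plane $f^\circ$ is radial, and $fm_E$ contributes only to the moments of weight $\pm1$.

Let $d\ge5$ be odd and put $(a,b)=(d+1,1)$. If $h^\circ_{a,b}\ne0$ on $E$, then $n(E)$ divides $d$. It cannot also divide $d\pm2$, and $d\pm2\geq3$. So the hypothesis of lemma 3(a) holds, and $h^\circ_{a,b}=0$ on every plane.

Hence the restriction of the odd function $\lambda$ to each great circle has only the frequencies $\pm1$ and $\pm3$. It follows that $|t|^2\lambda(t)$ is a cubic form on every plane, and so on $\mathbb R^p$. Thus $F$ is cubic.

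### A.6. Proof of theorem 5

*Part (a).* Let $\mathcal T$ be the tetrahedral group, generated by the cyclic permutations of three co-ordinates and the changes of two signs. It is irreducible and preserves both displayed functions, which gives sufficiency.

Conversely, by theorem 3, $F$ is quartic or cubic. Choose co-ordinates in which its symmetries fix 0 and form an irreducible group $G\subset O(3)$. The irreducible closed subgroups of $SO(3)$ are the tetrahedral, octahedral and icosahedral groups and $SO(3)$ itself. All contain a conjugate of $\mathcal T$, so we may assume that $\mathcal T\subset G\cdot\{\pm I\}$.

In the quartic case, $G$ preserves $Q$ by equation (5), and it fixes $\mu$, so $\mu=0$. The even function $Q$ is then $\mathcal T$-invariant, and so is a multiple of some $Q_c$.

In the cubic case, $G$ preserves $\Gamma$ and $P$, so $\Gamma\propto I$. The group $\mathcal T$ preserves $P$ up to sign. It has no subgroup of index 2, so it preserves $P$. Its only invariant cubic forms are the multiples of $t_1t_2t_3$.

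*Part (b).* Sufficiency is clear. Suppose that $F$ is not elliptical but that all its trivariate projections are invisible. By theorems 2 and 3, either $Q$ is not a square on some plane, or $P(t)/t'\Gamma t$ is not linear on some plane. Restrict to a four-dimensional subspace containing that plane. The same failure then occurs on a non-empty open set of its hyperplanes $H$.

By the proof of part (a), each such $H$ has a basis $e_1,e_2,e_3$ that puts $Q$ or $P$ in normal form. The basis and the parameters can be chosen semi-algebraically in $H$, and hence smoothly on some connected open set (Bochnak *et al.*, 1998). Add a smooth transversal vector $e_4$. The tangent space to the set of hyperplanes is $\operatorname{Hom}(H,\mathbb R^4/H)$. So it has a basis of vector fields $X_1,X_2,X_3$ with

$$X_re_l=\sum_{j=1}^3A^r_{jl}e_j+\delta_{rl}e_4,\qquad r,l=1,2,3 .$$

*The quartic case.* Here $Q(\sum x_le_l)=Q_c(x)$, with $c>-1/2$ and $c\ne1$. We have $\partial_jQ_c=4x_jP_j$, where $P_j=(1-c)x_j^2+c|x|^2$. The three forms $P_j$ are a basis of the span of the $x_j^2$, so the nine cubics $x_lP_j$ are linearly independent.

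Let $q(x)$ be the derivative of $Q$ in the direction $e_4$ at $\sum x_le_l$. Differentiating the normal form along $X_r$ gives

$$4\sum_{j,l}A^r_{jl}x_lx_jP_j+x_rq(x)=2X_r(c)\sum_{j<l}x_j^2x_l^2 .$$

Set $x_r=0$, and let $j,l$ be the other two indices. Comparing coefficients gives

$$A^r_{jj}=A^r_{ll}=X_r(c)=0,\qquad A^r_{jl}+cA^r_{lj}=cA^r_{jl}+A^r_{lj}=0 .$$

Since $c^2\ne1$, we also have $A^r_{jl}=A^r_{lj}=0$. Dividing the remaining identity by $x_r$ gives

$$-q/4=\sum_{l\ne r}A^r_{rl}\,x_lP_r+\sum_jA^r_{jr}\,x_jP_j .$$

The left-hand side does not depend on $r$. By linear independence, $A^r_{rl}=0$ for $l\ne r$, and $A^r_{jr}=v_j$ does not depend on $r$. Put $e=e_4+\sum v_je_j$. Then $X_re_l=\delta_{rl}e$, and the directional derivative $\partial_eQ$ vanishes on $H$.

For $l\ne r$ we have $X_re=[X_r,X_l]e_l$. This is a multiple of $e$, because $[X_r,X_l]$ is a combination of the three vector fields. The direction of $e$ is therefore constant. So the polynomial $\partial_eQ$ vanishes on an open set of hyperplanes, and hence identically. This contradicts $\partial_eQ(e)=4Q(e)>0$.

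*The cubic case.* Take $\Gamma=I$ and $e_1,\dots,e_4$ orthonormal, so that each $A^r$ is skew symmetric. Here

$$P\Big(\sum x_le_l\Big)=\gamma x_1x_2x_3+|x|^2m(x),$$

with $\gamma\ne0$ and $m$ linear. Let $q(x)$ be the derivative of $P$ in the direction $e_4$. Differentiating along $X_r$ shows that $x_rq(x)$ is a linear combination of $x_1x_2x_3$, the $|x|^2x_j$ and the $x_j(x_l^2-x_k^2)$, where $\{j,l,k\}=\{1,2,3\}$.

In any such combination, twice the coefficient of $x_j^3$ equals the sum of the coefficients of $x_jx_l^2$ and $x_jx_k^2$. For $j\ne r$, this shows that $q$ has no cross-terms. For $j=r$, it shows that the diagonal coefficients of $q$ are equal. Thus $q$ is a multiple of $|x|^2$.

The symmetric trilinear form of $P$ therefore vanishes on every orthonormal triple whose first vector is normal to a hyperplane in our open set. The manifold of orthonormal triples in $\mathbb R^4$ is connected, so by analyticity the form vanishes on all of them. Its value at $(e_1,e_2,e_3)$ is $\gamma/6\ne0$. This contradiction completes the proof.
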